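# A necessary and sufficient condition for the $M^{-2/n}$ law of the nearest-neighbor classifier with Sobolev densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Let patterns be drawn from a density $p$ on $\mathbf R^n$, $n\ge3$, such that $p^{1/2-1/n}$ has a square-integrable gradient. We prove that the nearest-neighbor classifier with $M$ reference patterns satisfies

$$P_M(\text{error})=P_\infty(\text{error})+\frac{a+o(1)}{M^{2/n}}$$

with a finite $a$ *if and only if* the posterior probability $\eta$ has finite Dirichlet integral $\int p^{1-2/n}|\nabla\eta|^2$. No continuity, moment condition, or upper or lower bound on $p$ is required. For every measurable posterior and every $M$, we also determine $P_M(\text{error})-P_\infty(\text{error})$ up to factors depending only on $n$ and an additive term of order $M^{-2/n}$. The hypothesis on $p$ is the weakest possible among integral conditions on the size of that gradient. A companion theorem treats bounded Lipschitz domains in every dimension, for $H^1$ densities bounded above and below, under mild regularity near the boundary.

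## 1 INTRODUCTION

How quickly does a classifier approach its limiting performance, and which property of the problem sets the pace? For the nearest-neighbor rule in $n$ dimensions, Snapp, Psaltis and Venkatesh (1991) found that the error differs from its limit by about $a/M^{2/n}$, provided that the densities have three bounded derivatives and their mixture is bounded away from zero. They observed that some smoothness is indispensable, and their simulations suggested that the lower bound on the density is not.

This paper identifies the smoothness that is needed. For $n\ge3$, and under one scale-invariant condition on the distribution of the features, the law holds exactly when the posterior has one derivative in a weighted mean-square sense. For every other posterior the convergence is strictly slower, and we find its order. Section 3 reviews earlier work and states the results, Section 4 proves them, and Section 5 gives examples.

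## 2 THE CLASSIFICATION PROBLEM

A pattern belongs to one of two classes, $\omega_1$ or $\omega_2$, and is described by a feature vector $X\in\mathbf R^n$ with density $p$. Write

$$\mu(dx)=p(x)\,dx,\qquad \mathcal S=\{p>0\},\qquad \eta(x)=P(\omega_1\mid x),\qquad g=\eta(1-\eta).$$

Outside $\mathcal S$ we give $\eta$ arbitrary measurable values in $[0,1]$. The closed Euclidean ball is $B(x,r)$, the volume of a set $U$ is $|U|$, and $\operatorname{avg}_U$ is the average over $U$ with respect to volume. Put

$$V_n=|B(0,1)|,\qquad c_n=\frac{\Gamma(1+2/n)}{n\,V_n^{2/n}}.$$

### 2.1 MEASURES OF SMOOTHNESS

For $n\ge3$, let $q=2n/(n-2)$ and

$$u=p^{1/q}=p^{1/2-1/n},\qquad I=\int_{\mathbf R^n}|\nabla u|^2\,dx .$$

The gradient is distributional, and $I=\infty$ if it is not in $L^2$. For smooth positive $p$, $I$ is the weighted Fisher information $q^{-2}\int p^{1-2/n}|\nabla\log p|^2$. In general we read $\nabla p/p$ as $q\nabla u/u$.

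Suppose $I<\infty$, and let $\xi:\mathbf R^n\to[0,1]$ be measurable. If $\nabla(u\xi)\in L^2$, define $\nabla\xi$ on $\mathcal S$ by the product rule $\nabla(u\xi)=u\nabla\xi+\xi\nabla u$, and set

$$J(\xi)=\int_{\mathcal S}p^{1-2/n}|\nabla\xi|^2\,dx .$$

Otherwise set $J(\xi)=\infty$. For weakly differentiable $\xi$ this is the usual weighted Dirichlet integral. Both $\nabla u$ and $\nabla(u\xi)$ vanish almost everywhere off $\mathcal S$, as the gradient of a Sobolev function does on its zero set. Neither $I$ nor $J$ changes when the feature space is dilated.

Rougher posteriors are measured by either of the quantities

$$\Omega_M=\int_{\mathcal S}\Lambda_M\,d\mu,\qquad\text{where}\quad \Lambda_M(x)=\operatorname{avg}_{B(x,\,(Mp(x))^{-1/n})}\big(\eta-\eta(x)\big)^2,$$

$$K_M=\inf_\xi\Big\{\int(\eta-\xi)^2\,d\mu+M^{-2/n}J(\xi)\Big\}.$$

The first is the mean-square oscillation of $\eta$ at the local spacing of an $M$-sample. The second is a $K$-functional in the sense of approximation theory.

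## 3 THE NEAREST-NEIGHBOR ERROR

The reference sample consists of $M$ independent labeled patterns. An independent pattern $X$ receives the label of the closest reference vector $X'$. The probability of error is therefore

$$P_M(\text{error})=E\big[\eta(X)(1-\eta(X'))+\eta(X')(1-\eta(X))\big].$$

Its limit was found by Cover and Hart (1967). The form below, which needs no continuity, is in Devroye, Györfi and Lugosi (1996, Chapter 5).

**Theorem 1** *As $M\to\infty$, $P_M(\text{error})$ tends to $P_\infty(\text{error})=2\int g\,d\mu$.*

We study the difference $\Delta_M=P_M(\text{error})-P_\infty(\text{error})$. Cover (1968) showed that it is $O(M^{-2})$ for smooth problems on the line, and that in general it can decay arbitrarily slowly. The next result is due to Snapp, Psaltis and Venkatesh (1991). We include the boundary proviso used by Psaltis, Snapp and Venkatesh (1994).

**Theorem 2** *Suppose that the class-conditional densities have uniformly bounded third derivatives on a bounded $\mathcal S$, that $\inf_{\mathcal S}p>0$, and that only one class is present near the boundary. Then $M^{2/n}\Delta_M$ tends to*

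$$c_n\int_{\mathcal S}p^{1-2/n}(1-2\eta)\Big(\frac{\nabla\eta\cdot\nabla p}{p}+\frac12\nabla^2\eta\Big)dx,$$

*where $\nabla^2$ is the Laplacian.*

With more derivatives, Psaltis et al. (1994) and Snapp and Venkatesh (1998) obtained further terms, the latter for $k$ neighbors and other metrics.

The closest recent work concerns the bias of nearest-neighbor estimators, which has the same form as $\Delta_M$. Viel, Truquet and Yamane (2025) find the $M^{-2/n}$ term for queries in the interior of the support, and Azadkia, Chen and Han (2025) allow a $C^2$ boundary. Both expansions assume a regression function with Hölder second derivatives, and a density with Hölder first derivatives that is bounded below on a compact support. Viel (2026) gives upper bounds of this order on unbounded supports, under local smoothness and integrability conditions. All of these conditions are sufficient ones.

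### 3.1 THE EXACT CONDITION FOR THE RATE

Our main result gives a condition that is also necessary, together with two-sided bounds at every sample size.

**Theorem 3** *Let $n\ge3$ and $I<\infty$, and let $\eta$ be any measurable posterior.*

*(i) There is a constant $C$, depending only on $n$, such that for all $M\ge1$*

$$\frac{\Omega_M}{C}-\frac{CI}{M^{2/n}}\ \le\ \Delta_M\ \le\ C\,\Omega_M+\frac{CI}{M^{2/n}} .$$

*The same holds with $K_M$ in place of $\Omega_M$. In particular, $|\Delta_M|\le C\,(I+J(\eta))\,M^{-2/n}$.*

*(ii) If $J(\eta)<\infty$, then $M^{2/n}\Delta_M\to a$, where $a$ is the absolutely convergent integral*

$$a=c_n\int_{\mathcal S}p^{1-2/n}\Big(|\nabla\eta|^2+\frac{n+2}{2n}(1-2\eta)\frac{\nabla\eta\cdot\nabla p}{p}\Big)dx. \tag{1}$$

*(iii) If $J(\eta)=\infty$, then $M^{2/n}\Delta_M\to+\infty$.*

In case (iii), part (i) shows that $\Delta_M$ has exactly the order of $\Omega_M$. In case (ii), the Cauchy–Schwarz inequality gives $a\ge c_n\sqrt J\big(\sqrt J-\frac{n+2}{n-2}\sqrt I\big)$ with $J=J(\eta)$, which is a simple test for $a>0$.

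Since $M^{2/n}K_M$ is nondecreasing, part (i) also yields, with a larger $C$,

$$\Delta_N\ \ge\ \Big(\frac MN\Big)^{2/n}\Big(\frac{\Delta_M}{C}-\frac{CI}{M^{2/n}}\Big)\qquad\text{for all }N\ge M.$$

Thus an excess error well above $IM^{-2/n}$ at a single sample size forces slow convergence at all larger ones.

### 3.2 BOUNDED FEATURE SPACES

A density that jumps to zero at the edge of its support has $I=\infty$. The following theorem covers this situation, and it includes $n=1$ and $n=2$. Here $H^1(\mathcal S)$ is the space of functions in $L^2(\mathcal S)$ whose weak gradient is square integrable.

**Theorem 4** *Let $n\ge1$, and let $\mathcal S$ be a bounded Lipschitz domain with inner unit normal $\nu$. Let $p\in H^1(\mathcal S)$ be bounded above and away from zero. Suppose that, at the points of $\mathcal S$ within some positive distance of $\partial\mathcal S$, $p$ agrees with a continuous function on $\mathbf R^n$ and $\eta$ with a $C^1$ function on $\mathbf R^n$. If $\eta\in H^1(\mathcal S)$, then, with $a$ as in (1),*

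$$M^{2/n}\Delta_M\to a+b_n\int_{\partial\mathcal S}p^{1-2/n}\,\nabla g\cdot\nu\;dS,\qquad b_n=\frac{c_n}{2}\big(n(2^{2/n}-1)-1\big).$$

*If $\eta\notin H^1(\mathcal S)$, then $M^{2/n}\Delta_M\to+\infty$.*

If the hypotheses of Theorem 2 also hold, the surface term vanishes, and an integration by parts turns (1) into the coefficient given there. A surface term of this kind already appears in Azadkia et al. (2025) for smooth problems. What Theorem 4 adds is the weak regularity and the converse.

## 4 PROOFS

We split the joint law of $(X,X')$ into symmetric and antisymmetric parts, as is customary for nonreversible Markov chains. The symmetric part gives a nonlocal Dirichlet integral of $\eta$, and the antisymmetric part is controlled by $I$.

Several ideas are borrowed. That bounded nonlocal integrals force Sobolev regularity is the principle of Bourgain, Brezis and Mironescu (2001). The comparison of a $K$-functional with a modulus of variable step follows the pattern of Ditzian and Totik (1987). Sobolev's inequality on cells of equal mass is the device behind Rozenblum's (1972) eigenvalue bound, and the telescoping over balls is standard (Hajłasz and Koskela, 2000).

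We use three known facts.

* **(S)** *Stone's lemma* (Stone, 1977; Devroye et al., 1996, Lemma 11.1). There is a constant $\gamma_n$, depending only on $n$, such that $\mu\{x:\mu(B(x,|x-y|))\le t\}\le\gamma_nt$ for all $y$ and all $t>0$.
* **(P)** *The Sobolev–Poincaré inequality* (Evans and Gariepy, 1992, §4.5). For $n\ge3$, every ball $B$ and every $w\in H^1(B)$, $\|w-\operatorname{avg}_Bw\|_{L^q(B)}\le C\|\nabla w\|_{L^2(B)}$, with $C$ depending only on $n$.
* **(D)** *Calderón–Zygmund differentiability* (ibid., §6.1). If $w$ is locally in $H^1$, then for almost every $x$ the average of $|w(y)-w(x)-\nabla w(x)\cdot(y-x)|^s$ over $y\in B(x,r)$ is $o(r^s)$ as $r\to0$. This holds for $s=2$, and also for $s=q$ when $n\ge3$.

### 4.1 AN IDENTITY AND A POINTWISE LIMIT

In this subsection $n\ge1$. Let $M\ge2$ and $h=M^{-1/n}$, and let $E_x$ denote expectation given $X=x$. Put

$$F(x,y)=\mu(B(x,|x-y|)),\qquad k(x,y)=M(1-F(x,y))^{M-1}.$$

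Then $k$ is the density of $(X,X')$ with respect to $\mu\otimes\mu$. Given $X$, the variable $F(X,X')$ has density $M(1-t)^{M-1}$ on $(0,1)$. With $0/0=0$, define

$$\theta(x,y)=\frac{k(x,y)-k(y,x)}{k(x,y)+k(y,x)}\in[-1,1].$$

When $F(x,y)$ and $F(y,x)$ are both at most $1/2$,

$$\theta=\tanh\Big(\frac{M-1}2\log\frac{1-F(x,y)}{1-F(y,x)}\Big),\qquad|\theta|\le M\,|F(x,y)-F(y,x)|. \tag{2}$$

Write $k^*(x,y)=k(y,x)$. If $f(x,y)$ is bounded and antisymmetric, then $f\theta$ is symmetric, so that, integrating against $\mu\otimes\mu$,

$$\iint fk=\tfrac12\iint f\,(k-k^*)=\tfrac12\iint f\theta\,(k+k^*)=\iint f\theta k. \tag{3}$$

Apply this to $f=g(y)-g(x)$, and use the identity $\alpha(1-\beta)+\beta(1-\alpha)=(\alpha-\beta)^2+\alpha(1-\alpha)+\beta(1-\beta)$. The result is

$$\Delta_M=E\,Q(X,X'),\qquad Q(x,y)=(\eta(y)-\eta(x))^2+(g(y)-g(x))\,\theta(x,y). \tag{4}$$

Since $|g(y)-g(x)|\le|\eta(y)-\eta(x)|$,

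$$\big|Q-(\eta(y)-\eta(x))^2\big|\le\tfrac12(\eta(y)-\eta(x))^2+\tfrac12\theta^2. \tag{5}$$

We write $D_M(\xi)=E(\xi(X')-\xi(X))^2$.

**Lemma 1** *Let $p(x)>0$. Suppose there are vectors $\nabla p$ and $\nabla\eta$ such that, as $r\to0$,*

$$\int_{B(x,r)}|p(y)-p(x)-\nabla p\cdot(y-x)|\,dy=o(r^{n+1}),$$

$$\int_{B(x,r)}|\eta(y)-\eta(x)-\nabla\eta\cdot(y-x)|^2\,\mu(dy)=o(r^{n+2}).$$

*Then*

$$M^{2/n}E_xQ\to c_n\,p(x)^{-2/n}\Big(|\nabla\eta|^2+\frac{n+2}{2n}(1-2\eta(x))\frac{\nabla\eta\cdot\nabla p}{p(x)}\Big).$$

*Proof.* Constants here may depend on the problem and on $x$. With $e=\eta(y)-\eta(x)$ we have $g(y)-g(x)=(1-2\eta(x))e-e^2$ and $|e|\le1$. Hence the second hypothesis also holds for $g$, with $\nabla g=(1-2\eta(x))\nabla\eta$.

Choose $r_0$ so that, for $r\le2r_0$, $\mu(B(x,r))$ is at most $1/2$ and within a factor 2 of $p(x)V_nr^n$. The event $|X'-x|>r_0$ is exponentially unlikely and $|Q|\le2$, so we discard it. The vector $(X'-x)/h$ has density

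$$p(x+hz)\,(1-F(x,x+hz))^{M-1}.$$

For $h|z|\le r_0$ the second factor is at most $e^{-c|z|^n}$, and it tends to $e^{-p(x)V_n|z|^n}$.

Let $r=|y-x|$. Both $B(x,r)$ and $B(y,r)$ lie in $B(x,2r)$, so the first hypothesis gives

$$F(y,x)-F(x,y)=V_nr^n\,\nabla p\cdot(y-x)+o(r^{n+1}).$$

By (2), $h^{-1}\theta(x,x+hz)$ is bounded by $C|z|^{n+1}$ for $h|z|\le r_0$, and it tends to $\frac12V_n|z|^n\,\nabla p\cdot z$.

Now consider three remainders: $|p(x+hz)-p(x)|$, the function

$$\big|h^{-1}(\eta(x+hz)-\eta(x))-\nabla\eta\cdot z\big|^2\,p(x+hz),$$

and its analogue for $g$. For $R\ge1$, the integral of each over $|z|\le\min(R,r_0/h)$ is at most $CR^{n+2}$, and it tends to zero for fixed $R$. Summing over unit shells shows that each has integral tending to zero, over $h|z|\le r_0$, against any power of $|z|$ times $e^{-c|z|^n}$. The Cauchy–Schwarz inequality and dominated convergence now give

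$$h^{-2}E_xQ\to E\Big[(\nabla\eta\cdot Z)^2+\tfrac12V_n|Z|^n(\nabla g\cdot Z)(\nabla p\cdot Z)\Big],$$

where $Z$ has density $p(x)e^{-p(x)V_n|z|^n}$. This vector is isotropic, and $T=p(x)V_n|Z|^n$ is a standard exponential variable. The lemma follows from $ET^{2/n}=\Gamma(1+2/n)$ and $ET^{1+2/n}=(1+2/n)\Gamma(1+2/n)$. ∎

### 4.2 BALLS OF EQUAL PROBABILITY

Through Section 4.4 we assume $n\ge3$ and $I<\infty$, and the positive constants $c,C$ depend only on $n$. Since $\|u\|_q=1$, letting the ball in (P) increase to $\mathbf R^n$ gives $I\ge c$. The quantities $|\Delta_M|$, $D_M$, $\Omega_M$ and $K_M$ are at most 1. Theorem 3(i) is therefore trivial for bounded $M$, and we assume $M\ge\max(2,4V_n)$.

For $0<t<1$, the set $B_t(x)=\{y:F(x,y)\le t\}$ is a ball centered at $x$ with probability exactly $t$. For $\mu$-almost every $x$ its radius tends to zero with $t$. For $H\ge0$ define

$$A_tH(x)=\frac1t\int_{B_t(x)}H\,d\mu .$$

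Clearly $A_tH\le\sup H$. By (S) and Fubini's theorem, $\int A_tH\,d\mu\le\gamma_n\int H\,d\mu$. Writing $k(x,y)$ as an integral over $t\ge F(x,y)$ gives

$$E_xH(X')=\int_0^1A_tH(x)\,M(M-1)\,t(1-t)^{M-2}\,dt,\qquad\text{and hence}\qquad EH(X')\le\gamma_n\int H\,d\mu. \tag{6}$$

By a *mixture of $H$* we mean a function $\int A_tH\,\lambda(dt)$, where $\lambda$ is a positive measure on $(0,1)$ of mass at most $C$. Its $\mu$-integral is at most $C\int H\,d\mu$. For fixed $H\in L^1(\mu)$ and a fixed bound on the mass, the mixtures are uniformly integrable. To see this, split $H$ into a bounded function and a function of small integral, and apply the two bounds on $A_t$.

Finally, put

$$\delta_tH=t^{1/n}(A_tH)^{1/2},\qquad\sigma_tH=\sum_{j\ge0}\delta_{2^{-j}t}H.$$

By the Cauchy–Schwarz inequality,

$$t^{-2/n}(\sigma_tH)^2\le C\sum_{j\ge0}2^{-j/n}A_{2^{-j}t}H, \tag{7}$$

and the right side is a mixture of $H$. Let $H_0=|\nabla u|^2/p$ on $\mathcal S$, so that $\int_UH_0\,d\mu=\int_U|\nabla u|^2dx$ for every measurable $U$.

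**Lemma 2** *Let $B=B_t(x)$, $\bar p_t=t/|B|$ and $\delta=\delta_tH_0(x)$. For every measurable $U\subset B$,*

$$\Big|\frac{\mu(U)}t-\frac{|U|}{|B|}\Big|\le C\delta. \tag{8}$$

*Moreover, $p\ge2^{-q}\bar p_t$ on $B$ outside a set of volume at most $C\delta^2|B|$.*

*Proof.* Let $f=(p/\bar p_t)^{1/q}$, and take norms with respect to normalized volume on $B$. Then $\|f\|_q=1$. By (P) and $1/q=1/2-1/n$,

$$\|f-\operatorname{avg}_Bf\|_q\le Ct^{-1/q}\big(tA_tH_0(x)\big)^{1/2}=C\delta .$$

The triangle inequality gives $|1-\operatorname{avg}_Bf|\le C\delta$, and so $\|f-1\|_q\le C\delta$. Since $|f^q-1|\le q|f-1|(f^{q-1}+1)$, Hölder's inequality gives $\|f^q-1\|_1\le C\delta$, which implies (8). The last claim follows from Chebyshev's inequality and $\|f-1\|_2\le C\delta$. ∎

**Lemma 3** *The function $x\mapsto M^{2/n}E_x\theta^2$ is at most $C$ plus a mixture of $H_0$. In particular, $E\theta^2\le CIM^{-2/n}$.*

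*Proof.* Let $L=2^{n+1}$, $r=|x-y|$ and $t=F(x,y)$, and suppose $0<Lt\le1/2$. Put $B=B_{Lt}(x)$ and $\delta=\delta_{Lt}H_0(x)$.

Suppose first that $\delta\le c$, with $c$ small. Then (8) with $U=B(x,r)$ gives $|U|/|B|\le2/L=2^{-n}$. Thus $B$ has radius at least $2r$ and contains $B(y,r)$. The balls $B(x,r)$ and $B(y,r)$ have equal volumes, so (8) gives $|F(x,y)-F(y,x)|\le Ct\delta$. By (2), $|\theta|\le CMt\delta$.

If instead $\delta>c$, then $|\theta|\le\delta/c$. Combining the two cases and integrating over $t$,

$$M^{2/n}E_x\theta^2\le C\int_0^{1/(2L)}A_{Lt}H_0(x)\,(1+Mt)^2(Mt)^{2/n}M(1-t)^{M-1}dt+M^{2/n}\Big(1-\frac1{2L}\Big)^M .$$

The weight in the integral has bounded mass, and the last term is bounded. The second claim follows because $I\ge c$. ∎

**Lemma 4** *Let $J(\xi)<\infty$ and $H_\xi=H_0+u^2|\nabla\xi|^2/p$. Then $M^{2/n}E_x(\xi(X')-\xi(x))^2$ is bounded $\mu$-almost everywhere by a mixture of $H_\xi$. In particular, $D_M(\xi)\le C(I+J(\xi))M^{-2/n}$.*

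*Proof.* Let $B=B_t(x)$ and $m=\int_Bu\xi\,dx\big/\int_Bu\,dx\in[0,1]$. The function $w=u(\xi-m)$ has average zero on $B$, and

$$\int_B|\nabla w|^2dx\le2tA_tH_\xi(x).$$

By Hölder's inequality, $1-2/q=2/n$, and (P),

$$\frac1t\int_B(\xi-m)^2d\mu=\frac1t\int_Bw^2u^{q-2}dx\le t^{2/n-1}\|w\|_{L^q(B)}^2\le C\big(\delta_tH_\xi(x)\big)^2 .$$

Replacing $m$ by the mean $A_t\xi(x)$ can only decrease the left side. The ball $B_{t/2}(x)$ carries half of the probability of $B$, so $|A_{t/2}\xi(x)-A_t\xi(x)|\le C\delta_tH_\xi(x)$.

By Lebesgue's differentiation theorem, $A_t\xi(x)\to\xi(x)$ as $t\to0$ for $\mu$-almost every $x$. Telescoping gives $|\xi(x)-A_t\xi(x)|\le C\sigma_tH_\xi(x)$, and therefore

$$\frac1t\int_{B_t(x)}(\xi-\xi(x))^2d\mu\le C\big(\sigma_tH_\xi(x)\big)^2\qquad(0<t<1).$$

Insert this in (6) and use (7). The result is a mixture because $\int_0^1(Mt)^{2/n}M(M-1)t(1-t)^{M-2}dt\le C$. ∎

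### 4.3 THE REVERSE INEQUALITIES

**Lemma 5** $\ \Omega_M\le C\big(D_M(\eta)+IM^{-2/n}\big)$.

*Proof.* Let $t=2V_n/M\le1/2$, and let $x\in\mathcal S$ be a Lebesgue point of $p$. Put $\sigma=\sigma_tH_0(x)$. We claim that

$$\Lambda_M(x)\le C\sigma^2+C\,E_x(\eta(X')-\eta(x))^2. \tag{9}$$

Since $\Lambda_M\le1$, we may assume that $\sigma$ is below a small constant.

For $s\le t$, apply (8) to $B_{s/2}(x)\subset B_s(x)$. This gives $|\bar p_s/\bar p_{s/2}-1|\le C\delta_sH_0(x)$. Multiply these ratios over $s=2^{-j}t$, and use $\bar p_s\to p(x)$. As $\sigma$ is small, we obtain $1/2\le\bar p_t/p(x)\le2$.

The ball $B'=B(x,(Mp(x))^{-1/n})$ has volume $t/(2p(x))$. Hence $B'\subset B_t(x)$ and $|B_t(x)|\le4|B'|$. By Lemma 2, $p\ge2^{-q-1}p(x)$ on $B'$ outside a set of volume at most $C\sigma^2|B'|$. It follows that

$$\Lambda_M(x)\le C\sigma^2+CM\int_{B_t(x)}(\eta-\eta(x))^2d\mu .$$

For $y\in B_t(x)$ we have $k(x,y)\ge M(1-t)^{M-1}\ge e^{-4V_n}M$, which proves (9). Now integrate (9) with respect to $\mu$ and use (7). ∎

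**Lemma 6** $\ K_M\le C\big(\Omega_M+IM^{-2/n}\big)$.

*Proof.* Fix a smooth probability density $\rho$ supported in the unit ball, and let $\eta_s$ be the convolution of $\eta$ with $s^{-n}\rho(\cdot/s)$. Then $|s\,\partial_s\eta_s|\le C$. Since $\int\nabla\rho=0$, we also have

$$|\eta_s(x)-\eta(x)|^2+s^2|\nabla\eta_s(x)|^2\le C\operatorname{avg}_{B(x,s)}(\eta-\eta(x))^2. \tag{10}$$

For $\lambda>0$ put $s(\lambda)=(M\lambda^q)^{-1/n}$. Define $\xi(x)=\eta_{s(u(x))}(x)$ on $\mathcal S$ and $\xi=0$ elsewhere. By (10), $\int(\xi-\eta)^2d\mu\le C\Omega_M$.

To bound $J(\xi)$, consider $W(x,\lambda)=\lambda\,\eta_{s(\lambda)}(x)$. This function is smooth on $\mathbf R^n\times(0,\infty)$, with

$$|\partial_\lambda W|\le C,\qquad|\nabla_xW|\le C\lambda/s(\lambda)=CM^{1/n}\lambda^{q/2}.$$

Let $u_j=\min(\max(u,1/j),j)$. By the chain rule, $W(x,u_j(x))$ has weak gradient

$$\nabla_xW(x,u_j)+\partial_\lambda W(x,u_j)\,\nabla u_j .$$

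These gradients are dominated by $CM^{1/n}(1+u)^{q/2}+C|\nabla u|$, which is locally square integrable. They converge almost everywhere, and their limit is zero off $\mathcal S$. Also $W(x,u_j)\to u\xi$ locally in $L^1$. The limit of the gradients is therefore $\nabla(u\xi)$, and (10) gives

$$|\nabla(u\xi)|^2\le C|\nabla u|^2+CM^{2/n}p\,\Lambda_M\quad\text{almost everywhere on }\mathcal S.$$

Thus $J(\xi)\le CI+CM^{2/n}\Omega_M$, and $\xi$ gives the required bound on $K_M$. ∎

### 4.4 PROOF OF THEOREM 3

*Part (i).* For every $\xi$, the second half of (6) gives

$$D_M(\eta)\le3D_M(\xi)+3(1+\gamma_n)\int(\eta-\xi)^2d\mu .$$

By Lemma 4, $D_M(\eta)\le C(K_M+IM^{-2/n})$. Together with Lemmas 5 and 6, this shows that $D_M(\eta)$, $\Omega_M$ and $K_M$ are within constant factors of one another once $IM^{-2/n}$ is added to each. By (4), (5) and Lemma 3,

$$\tfrac12D_M(\eta)-CIM^{-2/n}\le\Delta_M\le\tfrac32D_M(\eta)+CIM^{-2/n}.$$

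This proves the two-sided bounds. The last assertion of (i) follows from $K_M\le M^{-2/n}J(\eta)$.

*Part (ii).* The integral (1) converges absolutely by the Cauchy–Schwarz inequality. By (5) and Lemmas 3 and 4, the functions $x\mapsto M^{2/n}E_xQ$ are uniformly integrable with respect to $\mu$. By (4) and Vitali's theorem, it remains to check the hypotheses of Lemma 1 almost everywhere in $\mathcal S$.

Take $x\in\mathcal S$ at which (D) holds with exponent $q$ for both $u$ and $u\eta$. Write $u=\ell+e$, where $\ell$ is the affine approximation to $u$ at $x$. Near $x$ the function $\ell$ is positive and bounded, so $|u^q-\ell^q|\le C_x(|e|+|e|^q)$. The right side has average $o(r)$ on $B(x,r)$. This gives the first hypothesis, with $\nabla p=qu^{q-1}\nabla u$.

Next let

$$w(y)=u(y)\big(\eta(y)-\eta(x)-\nabla\eta(x)\cdot(y-x)\big).$$

Insert the expansions of $u\eta$ and $u$ at $x$. The constant and linear terms cancel, by the definition of $\nabla\eta$. Hence $\|w\|^2_{L^q(B(x,r))}=o(r^{2+2n/q})=o(r^n)$. By Hölder's inequality,

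$$\int_{B(x,r)}w^2u^{q-2}dy\le\|w\|^2_{L^q(B(x,r))}\,\mu(B(x,r))^{2/n}=o(r^{n+2}),$$

which is the second hypothesis.

*Part (iii).* The sequence $M^{2/n}K_M$ is nondecreasing. Suppose it is bounded. Then there are $\xi_M\to\eta$ in $L^2(\mu)$ with $J(\xi_M)$ bounded. Since

$$\int|u\xi_M-u\eta|^q\,dx\le\int(\xi_M-\eta)^2d\mu,$$

we have $u\xi_M\to u\eta$ in $L^q$. The norms $\|\nabla(u\xi_M)\|_2\le\sqrt{J(\xi_M)}+\sqrt I$ are bounded, so weak compactness gives $\nabla(u\eta)\in L^2$. That is, $J(\eta)<\infty$.

Consequently $J(\eta)=\infty$ forces $M^{2/n}K_M\to\infty$, and part (i) finishes the proof. ∎

### 4.5 PROOF OF THEOREM 4

Constants may now depend on the problem. Let $d(x)$ be the distance from $x$ to $\partial\mathcal S$, and put $R=|X'-X|$ and $Z=(X'-X)/h$. Fix a small $r_0$ such that every ball of radius $r_0$ has probability at most $1/2$, and such that the boundary hypotheses hold where $d\le3r_0$.

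Since $\mathcal S$ is Lipschitz, $\mu(B(x,r))\ge cr^n$ for $x\in\mathcal S$ and $r\le r_0$, and $\mu\{d\le r\}\le Cr$. The event $R>r_0$ is thus exponentially unlikely, and we discard it. On its complement, the density of $Z$ given $X$ is at most $Ce^{-c|z|^n}$. We divide this complement into an interior event $\{2R<d(X)\}$ and a boundary event $\{2R\ge d(X)\}$.

*The interior event.* Here $B(x,2h|z|)\subset\mathcal S$. By (2), integration along segments, and Jensen's inequality,

$$h^{-2}\theta(x,x+hz)^2\le C|z|^{2n+2}\operatorname{avg}_{|w|\le|z|}\int_0^1|\nabla p(x+hw+shz)|^2ds .$$

If $\eta\in H^1(\mathcal S)$, then also, for almost all $(x,z)$ in this event,

$$h^{-2}(\eta(x+hz)-\eta(x))^2\le|z|^2\int_0^1|\nabla\eta(x+shz)|^2ds .$$

Extend both gradients by zero off $\mathcal S$, and integrate these bounds against $e^{-c|z|^n}dz$. Each becomes a weighted average of translates of a fixed integrable function, with total weight independent of $M$. Such averages are uniformly integrable.

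Hence the interior event contributes $O(h^2)$ to $E\theta^2$, whatever $\eta$ is. If $\eta\in H^1(\mathcal S)$, Lemma 1 applies almost everywhere by (D), and for each fixed $x\in\mathcal S$ the boundary event is exponentially unlikely. By (5) and Vitali's theorem, the interior event then contributes $(a+o(1))h^2$ to $EQ$.

*The boundary event.* Here $|\eta(X')-\eta(X)|\le Ch|Z|$ and $d(X)\le2h|Z|$, so the squared term of $Q$ contributes $O(h^3)$.

For the other term, use a partition of unity to work where $\mathcal S$ is the region above a Lipschitz graph $\varphi$. Write $x=(\tilde x,\varphi(\tilde x)+h\tau)$, so that $dx=h\,d\tilde x\,d\tau$. After division by $h^2$, the integrand in $(\tilde x,\tau,z)$ is dominated by $C|z|e^{-c|z|^n}\mathbf 1\{\tau\le C|z|\}$.

By Rademacher's theorem, $\varphi$ is differentiable at almost every $\tilde x$. At such a point $(\mathcal S-x)/h$ converges to the half-space $\{z\cdot\nu>-s\}$, where $s=\tau\nu_n$, and $d\tilde x\,d\tau=dS\,ds$. Put

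$$v(s,r)=|B(0,r)\cap\{z_n>-s\}|.$$

With $p$ evaluated at the boundary point, $MF(x,x+hz)\to p\,v(s,|z|)$ and $MF(x+hz,x)\to p\,v(s+z\cdot\nu,|z|)$. These limits are equal when $s>2|z|$, so the restriction to the boundary event can be dropped in the limit. The tangential part of $\nabla g$ integrates to zero by symmetry.

By (2), dominated convergence, and a rescaling of $(s,z)$ by $p^{1/n}$, the boundary event contributes $h^2\big(b\int_{\partial\mathcal S}p^{1-2/n}\nabla g\cdot\nu\,dS+o(1)\big)$, where

$$b=\int_0^\infty\!\!\int_{z_n>-s}z_n\tanh\Big(\frac{v(s+z_n,|z|)-v(s,|z|)}2\Big)e^{-v(s,|z|)}\,dz\,ds .$$

To evaluate $b$, restrict the integral to the region where both $s$ and $s+z_n$ lie in $(0,T)$. This region is invariant under $(s,z)\mapsto(s+z_n,-z)$, so the computation (3) removes the hyperbolic tangent. Thus $b$ is the limit, as $T\to\infty$, of

$$\int_0^T\!\!\int_{z_n>-s}z_ne^{-v(s,|z|)}dz\,ds-\iint_{0<s<T<s+z_n}z_ne^{-v(s,|z|)}dz\,ds .$$

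By the divergence theorem, the integral of $z_n$ over $\{|z|=r,\ z_n>-s\}$ is $r\,\partial_sv(s,r)$. The first term therefore tends to

$$\int_0^\infty r\big(e^{-V_nr^n/2}-e^{-V_nr^n}\big)dr=\tfrac12nc_n(2^{2/n}-1).$$

The second tends to $\int_{z_n>0}z_n^2e^{-V_n|z|^n}dz=c_n/2$. Hence $b=b_n$, which proves the first assertion.

*The converse.* The boundary estimates and the interior bound on $\theta$ did not use $\eta\in H^1(\mathcal S)$. With (5), they give $\Delta_M\ge\frac12D_M(\eta)-Ch^2$. For large $M$ we have $k(x,y)\ge cM$ whenever $|x-y|\le h$. Since (10) holds in every dimension,

$$\int_{\{x\in\mathcal S:\ d(x)>h\}}|\nabla\eta_h|^2dx\le Ch^{-2}D_M(\eta).$$

If $h^{-2}\Delta_M$ is bounded above along a subsequence, then so are these integrals. As $\eta_h\to\eta$ locally in $L^2$, weak compactness gives $\eta\in H^1(\mathcal S)$. ∎

## 5 EXAMPLES AND A COUNTEREXAMPLE

Let $n\ge3$. The hypotheses of Theorem 3(ii) can be checked one class at a time. Put $u_i=(P(\omega_i)\,p(x\mid\omega_i))^{1/q}$. Then

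$$u=(u_1^q+u_2^q)^{1/q},\qquad u\eta=u_1^q\,(u_1^q+u_2^q)^{1/q-1}.$$

As functions of $(u_1,u_2)$, these are homogeneous of degree one and $C^1$ away from the origin, hence Lipschitz. So $I+J(\eta)\le C\sum_i\int|\nabla u_i|^2$. Direct differentiation shows that this sum is finite when each class has one of the following densities, or a finite mixture of them:

* a normal density, with any mean and nonsingular covariance;
* a multivariate Student density with any positive number of degrees of freedom, including the Cauchy density;
* a density proportional to $|x-x_0|^{-\alpha}e^{-|x-x_0|}$, with $0\le\alpha<n$.

Snapp et al. (1991) simulated two equally likely normal classes with identity covariance and means $(\pm1,0,\dots,0)$. With $\tau=\tanh x_1$, formula (1) becomes

$$a=\frac{c_n}4\int p^{1-2/n}(1-\tau^2)\Big(1-\tau^2+\frac{n+2}n\,\tau(x_1-\tau)\Big)dx .$$

This is finite and positive for $n\ge3$, which accounts for the exponent they observed in dimensions 3, 4 and 5.

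To illustrate Theorem 4, take $p=1$ and $\eta(x)=x$ on $(0,1)$. Then $a=b_1=1/2$, and $M^2\Delta_M\to3/2$. The integral in Theorem 2 is zero here, so the boundary proviso in that theorem is needed.

Could the hypothesis $I<\infty$ be replaced by $\int\Phi(|\nabla u|)<\infty$ for some other function $\Phi$? If $\Phi(s)/s^2$ is bounded away from zero, the new condition already implies $I<\infty$. In all other cases the theorem fails.

**Theorem 5** *Let $n\ge3$, and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Phi(0)=0$ and $\inf_{s>0}\Phi(s)/s^2=0$. There is a problem in which $u$ is infinitely differentiable, $\int\Phi(|\nabla u|)\,dx\le1$, and $\eta$ is locally constant on $\mathcal S$, and yet $\limsup_M\,(\log M)\,\Delta_M>0$.*

*Proof.* Let $m_j$, $j\ge2$, be probabilities proportional to $1/(j\log^2j)$. Fix a smooth $\beta\ge0$ supported in the unit ball, with $\int\beta^q=1$. Set

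$$u(x)=\sum_jm_j^{1/q}r_j^{-n/q}\,\beta\big((x-x_j)/r_j\big),$$

with centers chosen so that the balls $B(x_j,r_j)$ are at distance at least 1 from one another. Ball $j$ has probability $m_j$. On it, $|\nabla u|$ is at most $s_j=\|\nabla\beta\|_\infty m_j^{1/q}r_j^{-n/2}$. Its contribution to $\int\Phi(|\nabla u|)$ is therefore at most

$$V_n\|\nabla\beta\|_\infty^2\,m_j^{2/q}\,\Phi(s_j)/s_j^2 .$$

By varying $r_j$ we can give $s_j$ any positive value, so this can be made at most $2^{-j}$.

Let $\pi_M$ be the probability that $X$ and $X'$ lie in different balls. For large $M$,

$$\pi_M\ge\sum_{j>M}m_j(1-m_j)^M\ge c/\log M .$$

Assign each ball wholly to one class, by independent tosses of a fair coin. For every assignment, $P_\infty(\text{error})=0$ and $0\le\Delta_M/\pi_M\le1$. The mean of this ratio over the tosses is $1/2$. By Fatou's lemma its upper limit has mean at least $1/2$, so that upper limit is at least $1/2$ for some assignment. ∎

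## 6 DISCUSSION

For $n\ge3$ and $I<\infty$, the sequence $M^{2/n}\Delta_M$ always has a limit in $(-\infty,+\infty]$, and a single Dirichlet integral decides whether that limit is finite. Expanding the error separately at each input pattern requires second derivatives of the posterior. These drop out when the input and its neighbor are treated symmetrically, at a cost measured by $I$. The tails, zeros and poles of the density then need no separate hypotheses, because Sobolev's inequality bounds their effect by the same integral.

The results have limits. Theorem 3 does not cover $n\le2$, where we have treated only bounded domains, and the equivalence in Theorem 4 presupposes regularity near the boundary. The condition $I<\infty$ is optimal in the sense of Theorem 5, but it is not necessary for each individual problem, since a constant posterior gives $\Delta_M=0$ for every density. We have treated only one neighbor and the first correction term, and have not optimized the dependence of $C$ on $n$. Whether the higher terms and the $k$-neighbor expansions of Snapp and Venkatesh (1998) admit similar characterizations is left open.
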